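# Least Trimmed Squares and the Incidental Parameter Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hao and Nielsen (2026) give a strip condition under which the Least Trimmed Squares (LTS) estimator of a slope stays bounded in regressions with categorical controls. We ask whether the slope estimator is also consistent when the number of categories grows with the sample. With one such control it is, for arbitrary category sizes and uniformly over a range of trimming levels. Besides the strip condition, we assume fixed regressors of bounded average size, i.i.d. good errors with a smooth, positive, strictly log-concave density, and large outliers that do not cluster within categories. The proof rests on an inequality for the spacings of shifted samples, which characterises log-concavity. For uncontaminated short panels we also find the normal limit distribution. With two controls, consistency can fail. For every retention share, we construct a design with normal errors and no outliers on which the strip condition holds, least squares is root-$n$ consistent, and LTS is inconsistent.

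## 1 Introduction

Many regressions control for a categorical variable with a large number of small categories, such as families, firms or individuals in a panel. A researcher who suspects outliers can include a dummy for each category and apply the Least Trimmed Squares (LTS) estimator of Rousseeuw (1984), which fits least squares to the best fitting $h$ out of $n$ observations. We study whether the resulting slope is consistent.

Hao and Nielsen (2026) show that the LTS estimator of a sub-coefficient is bounded in probability if the regressors do not concentrate in certain strips around hyperplanes. Their condition can hold even if the coefficients of the controls cannot be estimated. In their application to twins, family effects are removed by taking one difference per family. With three or more siblings, LTS with family dummies also chooses which siblings to compare.

That choice depends on the trial value of the slope, and it does not settle down as more families are sampled. This is an incidental parameter problem in the sense of Neyman and Scott (1948). Standard asymptotic theory for LTS keeps the number of regressors fixed (Čížek, 2004; Víšek, 2006; Berenguer-Rico and Nielsen, 2025). Robust panel methods often transform the data first, by median centring (Bramati and Croux, 2007) or by differencing (Aquaro and Čížek, 2013). Closer to our question, Arellano et al. (2026) show that, in a special case, fixed effects quantile regression is root-$n$ consistent with a fixed number of periods. Their argument uses convexity of the profile criterion, which LTS lacks.

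We find that the answer depends on the number of controls that have many categories. With one such control, LTS is consistent under the strip condition if the good errors are i.i.d., smooth and strictly log-concave, and the outliers are large and scattered. Categories may have any sizes, and the errors need not be symmetric. In uncontaminated balanced panels, LTS is asymptotically normal, but the usual standard errors are invalid. With two such controls, LTS can be inconsistent even when all errors are standard normal.

The positive results follow from an inequality for order statistics. Adding constants to an i.i.d. log-concave sample makes all its spacings jointly stochastically larger, and they continue to grow as the constants move apart. For normal variables, this follows from a comparison theorem for ranked Brownian particles (Sarantsev, 2016, Corollary 3.11). The analogue for population quantiles is due to Lewis and Thompson (1981). We prove the finite sample inequality for all log-concave densities. The proof combines the conditional expectation flow used by Aishwarya and Li (2024, Proposition 2.5) with a transposition argument of the kind in Hollander et al. (1977).

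Section 2 introduces the criterion and the spacings inequality. Sections 3 and 4 treat consistency and inference with one control. Section 5 gives the counterexample for two controls, and Section 6 lists open questions. All proofs are in the appendix.

## 2 The LTS criterion and spacings

### 2.1 Profiling out the controls

Consider the equation
$$y_i=w_i'\beta+z_i'\alpha+\varepsilon_i,\qquad i=1,\dots,n.$$
The vector $w_i$ has a fixed dimension, and $W$ is the matrix with rows $w_i'$. The $p$-vector $z_i$ has one dummy for each category of each control, and $p$ may grow with $n$. For $r\in\mathbb R^n$ and $\zeta\subseteq\{1,\dots,n\}$, let
$$V_\zeta(r)=\min_\gamma\sum_{i\in\zeta}(r_i-z_i'\gamma)^2,\qquad S_h(r)=\min_{|\zeta|=h}V_\zeta(r).$$
The set of LTS slopes is $\mathcal B_h=\arg\min_bS_h(y-Wb)$. Note that $S_h(y-Wb)=S_h(\varepsilon-Wd)$ with $d=b-\beta$.

We also use the familiar penalised form of LTS (see e.g. Meng et al., 2026). For $k>0$ and $K(u)=(k-u^2)_+$, put
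$$M_k(r)=\max_\zeta\{k|\zeta|-V_\zeta(r)\}=\max_\gamma\sum_iK(r_i-z_i'\gamma).$$
Let $\zeta_k$ be a maximising set, with ties broken by a fixed ordering. Then
$$S_h(r)\ge kh-M_k(r),\qquad S_h(r)\le V_{\zeta_k}(r)=k|\zeta_k|-M_k(r)\quad\text{if }h\le|\zeta_k|.\tag{1}$$

With one control, we call the set of observations in a category a *cell*. For a single cell,
$$V_\zeta(r)=\frac1{|\zeta|}\sum_{i,j\in\zeta:\,i<j}(r_i-r_j)^2.\tag{2}$$
For a cell of two, $M_k$ is a decreasing function of one absolute difference. For larger cells its upper level sets need not be convex, so the inequality of Anderson (1955) does not apply.

### 2.2 An inequality for spacings

For $x\in\mathbb R^T$, let $\Delta(x)$ be the vector of spacings $x_{(t+1)}-x_{(t)}$ between its ordered coordinates. Vectors are compared coordinatewise. Write $X\le_{st}Y$ if the random vectors can be coupled so that $X\le Y$ almost surely.

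**Theorem 1.** *Let $\varepsilon\in\mathbb R^T$ have i.i.d. coordinates with density $f$. Let $\nu,\mu\in\mathbb R^T$ satisfy $\Delta(\nu)\le\Delta(\mu)$.*

*(i) If $f$ is log-concave, then $\Delta(\varepsilon+\nu)\le_{st}\Delta(\varepsilon+\mu)$.*

*(ii) If $f$ is positive and continuously differentiable, $\log f$ is strictly concave, and $\Delta(\nu)\ne\Delta(\mu)$, then the coupling can be chosen with strict inequality in every coordinate.*

*(iii) Conversely, if $\Delta(\varepsilon)\le_{st}\Delta(\varepsilon+\mu)$ for all $T$ and $\mu$, then $f$ has a log-concave version.*

By (2), with one control $S_h$ is a non-decreasing function of the spacings in each cell. This gives a finite sample result.

**Corollary 1.** *Suppose there is one control, the regressors are fixed, and all errors are i.i.d. and log-concave. Then, for every $h$ and $d$, the criterion $S_h\{y-W(\beta+td)\}$ is stochastically non-decreasing in $t\ge0$.*

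## 3 LTS consistency with one control

### 3.1 Data generating processes

For each $n$, the regressors are non-random. A non-random set $\zeta_\circ$ of size $h_\circ=\lfloor\lambda_\circ n\rfloor$ indexes the good observations, and the rest are outliers. The smallest $h$ considered is $\underline h=\lfloor\underline\lambda n\rfloor$, where $0<\underline\lambda\le\lambda_\circ\le1$.

**Assumption 1.** *The average $n^{-1}\sum_i|w_i|$ is bounded. There are $a>0$ and $\xi<\underline\lambda+\lambda_\circ-1$ such that, for large $n$,*
$$\max_{|\delta|=1}\max_\gamma\ \#\{i\in\zeta_\circ:|w_i'\delta-z_i'\gamma|\le a\}\le\xi n.\tag{3}$$

Condition (3) is the strip condition of Hao and Nielsen (2026, Assumption 3) for the sub-coefficient $\beta$.

**Assumption 2.** *The good errors are i.i.d. with a positive, continuously differentiable density $f$, not depending on $n$, and $\log f$ is strictly concave.*

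Normal, logistic and Gumbel errors are covered.

Large errors do not by themselves reveal outliers in this model. If all members of a family share a large error, the dummy absorbs it, and the family can then imitate any slope. We therefore require outliers to be scattered. Let $N_g(R)$ be the largest number of outlier errors in cell $g$ that lie in an interval of length $R$.

**Assumption 3.** *For each $R>0$,*
$$\#\{j\notin\zeta_\circ:|\varepsilon_j|\le R\}=o_p(n),\qquad\sum_g\{N_g(R)-1\}_+=o_p(n).$$

### 3.2 Uniform consistency

**Theorem 2.** *Suppose there is one control and Assumptions 1, 2, 3 hold. Then*
$$\max_{\underline h\le h\le h_\circ}\ \sup_{b\in\mathcal B_h}|b-\beta|=o_p(1).$$

The number and sizes of the cells are restricted only through (3). Cells of size two may appear alongside cells of size proportional to $n$. The uniformity in $h$ means that the number of outliers need not be known.

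**Example 3.1** (Gross errors). Assumption 3 holds if the outlier errors diverge uniformly and each cell has at most one outlier. It also holds for any placement of outliers if $\varepsilon_j=c_nv_j$, where $c_n\to\infty$ and the $v_j$ are i.i.d. and continuous. Indeed, counting close pairs gives $E\{N_g(R)-1\}_+\le|g|\,P(|v_1-v_2|\le R/c_n)^{1/2}$.

**Example 3.2** (Siblings). Let all cells have size $T$. Draw their regressors independently from a common integrable law under which within-cell differences have densities. The count in (3) is at most $n/T$ plus the number of within-cell pairs with $|(w_i-w_j)'\delta|\le2a$. By the Glivenko–Cantelli theorem for strips, (3) holds almost surely for any $\xi>1/T$ and small $a$.

Taking $\underline\lambda=\lambda_\circ$, Theorem 2 allows any outlier share below $(T-1)/(2T)$. This is $1/4$ for twins, $1/3$ for triplets, and tends to $1/2$. By comparison, randomly placed outliers contaminate a majority of the within-cell differences once their share exceeds $1-2^{-1/2}\approx0.29$.

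## 4 Inference in short panels

We now consider a balanced panel without outliers. Here the strip condition can be replaced by the rank condition for least squares.

**Assumption 4.** *There is one control, with $G\to\infty$ cells of fixed size $T\ge2$, and there are no outliers. The regressor matrices $W_g$ of the cells are i.i.d., square integrable and independent of the errors. With $C=I_T-\mathbf 1\mathbf 1'/T$, the matrix $\Sigma=E(W_g'CW_g)$ is positive definite.*

The rows of $W_g$ need not be exchangeable, so period dummies and treatment indicators are allowed.

For a single cell with values $x\in\mathbb R^T$, let $e_k(x)$ be the vector of trimmed residuals. Its entries are the deviations from the mean over $\zeta_k$ for $t\in\zeta_k$, and zero otherwise. For $1/T<\lambda<1$, there is a unique $k_\lambda$ such that $E|\zeta_{k_\lambda}|=\lambda T$ at $x=\varepsilon_g$. With $e=e_{k_\lambda}(\varepsilon_g)$ and $\psi=-f'/f$, define
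$$A=\frac1{T-1}E\sum_te_t^2,\qquad B=\frac1{T-1}E\sum_te_t\,\psi(\varepsilon_{gt}).$$

**Theorem 3.** *Suppose Assumptions 2, 4. Let $h=\lfloor\lambda n\rfloor$ with $1/T<\lambda<1$, and let $\hat\beta\in\mathcal B_h$. Then $A,B>0$ and*
$$\sqrt G(\hat\beta-\beta)\to_dN\Big(0,\frac A{B^2}\Sigma^{-1}\Big),\qquad\hat A=\frac{S_h(y-W\hat\beta)}{n-G}\to_pA.$$
*If the errors are $N(0,\sigma^2)$, then $B=A/\sigma^2$.*

Under normality, the efficiency relative to least squares is therefore $\mathrm{eff}_T(\lambda)=A/\sigma^2$. This is also the limiting ratio of the LTS and least squares residual sums of squares. It depends only on $T$ and $\lambda$, so valid standard errors follow from
$$\widehat{\mathrm{Var}}(\hat\beta)=\frac{\hat A}{\mathrm{eff}_T(\lambda)^2}\Big(\sum_gW_g'CW_g\Big)^{-1}.\tag{4}$$

**Example 4.1** (Twins with family dummies). The formula for a fixed number of regressors replaces $n-G$ by $n$ in $\hat A$. It also replaces $\mathrm{eff}_T$ by $\mathrm{eff}_\infty(\lambda)=E[U^2\mathbb I\{|U|\le c\}]$, where $U$ is standard normal and $P(|U|\le c)=\lambda$. For twins, $\mathrm{eff}_2(\lambda)=\mathrm{eff}_\infty(2\lambda-1)$. At $\lambda=3/4$, the efficiency is thus $0.071$ rather than $0.276$. Conventional standard errors are then too small by a factor of $5.5$, and a nominal 5% test has asymptotic size 72%. For twins one can avoid this by differencing first, as Hao and Nielsen do. Formula (4) covers every $T$.

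## 5 LTS inconsistency with two controls

Theorem 2 does not extend to two controls, even without outliers.

**Theorem 4.** *Let $0<\lambda<1$ and $h=\lfloor\lambda n\rfloor$. Let all errors be independent standard normal. There is a sequence of designs with $n\to\infty$, two controls, at least two observations per category, and a bounded scalar regressor, such that:*

*(i) Assumption 1 holds with $\lambda_\circ=1$ and $\underline\lambda=\lambda$, and least squares is root-$n$ consistent for $\beta$.*

*(ii) For some $0<c<D$, it holds that $P(c\le|b-\beta|\le D\text{ for all }b\in\mathcal B_h)\to1$.*

*Further, there is $\lambda^*<1$ such that, for every $\lambda\in(\lambda^*,1)$ and $\eta>0$, the designs can be chosen with $p\le\eta n$.*

To see the mechanism, view the categories as vertices of a graph and the observations as edges. Only cycles produce residuals. A wrong slope can make one cycle fit so badly that an edge must be trimmed. Each choice of edge moves the misfit to a different neighbouring cycle, and LTS picks one where it cancels the noise. In our designs, the expected gain from this choice exceeds the cost of trimming.

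## 6 Conclusion

With one categorical control, smooth strictly log-concave errors and scattered outliers, the strip condition for boundedness also gives consistency, however many categories there are. With two controls it does not, even for uncontaminated normal data.

Three questions remain open. Log-concavity is necessary for the spacings inequality, but we do not know whether consistency extends to all symmetric, strictly unimodal error densities. The designs in Theorem 4 are specially constructed, and it would be useful to know which two-way designs are safe. Finally, our limit distribution does not cover contaminated samples.

# Appendix

## A Proofs

We write "w.h.p." for "with probability tending to one".

### A.1 Proof of Theorem 1

*1. A flow.* Suppose first that $f$ is positive, continuously differentiable and log-concave. Sort $\nu$ and $\mu$ increasingly, which does not change the laws of the spacings. Then $\theta=\mu-\nu$ and $m^t=\nu+t\theta$ have non-decreasing coordinates for $0\le t\le1$. Summing over permutations $\pi$, define
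$$\varphi_t(x)=\frac1{T!}\sum_\pi\prod_lf(x_l-m^t_{\pi(l)}),\qquad v_{t,i}(x)=\frac1{T!\,\varphi_t(x)}\sum_\pi\theta_{\pi(i)}\prod_lf(x_l-m^t_{\pi(l)}).$$
Thus $\varphi_t$ is the density of a random permutation of $\varepsilon+m^t$. Differentiation gives $\partial_t\varphi_t+\operatorname{div}(\varphi_tv_t)=0$.

The field $v$ is bounded and continuously differentiable, so $\dot X_t=v_t(X_t)$ defines a flow of diffeomorphisms. By Liouville's formula, $\varphi_t(X_t)\det(\partial X_t/\partial X_0)$ is constant in $t$. Hence, if $X_0$ has density $\varphi_0$, then $X_t$ has density $\varphi_t$.

*2. The flow expands all distances.* Let $x_i>x_j$. Pair each $\pi$ satisfying $u=\pi(i)>\pi(j)=u'$ with the permutation that exchanges these two values. The pair contributes to $v_{t,i}(x)-v_{t,j}(x)$ a positive multiple of
$$(\theta_u-\theta_{u'})\big\{f(x_i-m^t_u)f(x_j-m^t_{u'})-f(x_i-m^t_{u'})f(x_j-m^t_u)\big\}.\tag{5}$$
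The two arguments in the first product lie between those in the second and have the same sum. By log-concavity, (5) is non-negative.

The coordinates of $X_0$ are almost surely distinct. The flow therefore preserves their order and decreases no distance between them, so $\Delta(X_0)\le\Delta(X_1)$.

Under the conditions of (ii), we have $\theta_T>\theta_1$, and so $m^t_T>m^t_1$ for $t>0$. Then (5) is positive for $(u,u')=(T,1)$, and every distance increases strictly.

*3. General log-concave $f$.* Convolve $f$ with a normal density, which preserves log-concavity, and let the variance vanish. The couplings from part 2 are tight, and any weak limit proves (i).

*4. Converse.* Take the $\mu_t$ to be i.i.d. copies of an arbitrary variable $U$, independent of $\varepsilon$. The ordering is preserved by mixing over $\mu$. Let $F$ and $H$ be the distribution functions of $\varepsilon_1$ and $\varepsilon_1+U$. Letting $T\to\infty$ in differences of sample quantiles gives
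$$F^{-1}(v)-F^{-1}(u)\le H^{-1}(v)-H^{-1}(u),\qquad0<u<v<1,$$
first at continuity points and then everywhere by left continuity. This holds for every independent $U$ only if $F$ has a log-concave density (Shaked and Shanthikumar, 2007, Theorem 3.B.7). □

### A.2 Proof of Theorem 2

We use the following properties, which are immediate from the two expressions for $M_k$. It is additive over cells. It is convex in $k$, and its one-sided derivatives are the smallest and largest sizes of a maximising set. It changes by at most $k$ if one observation is altered or deleted. Finally,
$$|M_k(r)-M_k(\tilde r)|\le2\sqrt k\sum_i|r_i-\tilde r_i|.\tag{6}$$

For a single cell of $T$ good observations, write $V=V_{\{1,\dots,T\}}$ and
$$m_T(k,\mu)=EM_k(\varepsilon+\mu),\qquad m_T(k)=m_T(k,0).$$
Put $\ell_k(u)=EK(\varepsilon_1-u)$ and $q(k)=P(|\varepsilon_1-\varepsilon_2|\le2\sqrt k)^{1/2}$.

**Lemma A.1.** *Suppose Assumption 2 and consider a single cell.*

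*(a) $m_T(k,\mu)\le m_T(k,\nu)$ if $\Delta(\nu)\le\Delta(\mu)$. Also, $m_T(k,\mu)<m_T(k)$ if $\mu$ is not constant.*

*(b) $m_T$ is differentiable, and $m_T'(k)=E|\zeta_k|\le1+Tq(k)$.*

*(c) $V(x)-24k^{-1}\sum_tx_t^4\le V_{\zeta_k}(x)\le kT-M_k(x)\le V(x)$ for every $x$.*

*(d) $\ell_k$ has a unique maximiser $u_k$, which is continuous in $k$. The function $m_\infty(k)=\ell_k(u_k)$ is convex and differentiable, with $m_\infty'(k)\le q(k)$.*

*(e) $0\le m_T(k,\mu)-\max_u\sum_t\ell_k(u-\mu_t)\le8k\sqrt T$.*

*Proof.* (a) By (2), $M_k$ is a non-increasing function of the spacings. If $M_k(x)>k$, it decreases strictly when all spacings increase strictly. For $T\ge2$, the event $M_k(\varepsilon)>k$ has positive probability. Apply Theorem 1.

(b) Distinct sets give distinct polynomials $k|\zeta|-V_\zeta(x)$ in $x$, except that all singletons give $k$. Thus, for almost every $x$, either the maximiser is unique or all maximisers are singletons. Dominated convergence gives $m_T'(k)=E|\zeta_k|$.

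Each retained point is within $\sqrt k$ of the retained mean, since dropping it would otherwise raise the criterion. Counting close pairs gives $E(|\zeta_k|-1)^2\le E|\zeta_k|(|\zeta_k|-1)\le T^2q(k)^2$.

(c) The last two inequalities follow from $kT-M_k=V_{\zeta_k}+k(T-|\zeta_k|)\le V$. If $|\zeta_k|<T/2$, this gives $V\ge kT/2$, and so $V\le2V^2/(kT)\le2k^{-1}\sum x_t^4$.

Otherwise, the retained mean satisfies $T\bar x^4\le2\sum x_t^4$. Each trimmed point is at least $\sqrt k$ from $\bar x$. Hence
$$V-V_{\zeta_k}\le\sum_{t\notin\zeta_k}(x_t-\bar x)^2\le k^{-1}\sum_t(x_t-\bar x)^4\le24k^{-1}\sum_tx_t^4.$$

(d) We have $\ell_k'(u)=2\int_{-\sqrt k}^{\sqrt k}tf(u+t)\,dt$. This has the sign of the mean of the density proportional to $f(u+t)$ on $[-\sqrt k,\sqrt k]$. That mean decreases strictly in $u$, because $f(\tilde u+t)/f(u+t)$ decreases strictly in $t$ when $\tilde u>u$. Since $\ell_k$ vanishes at infinity, locally uniformly in $k$, the maximiser exists and is unique and continuous.

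The function $m_\infty$ is a maximum of convex functions. The envelope theorem gives $m_\infty'(k)=P(|\varepsilon_1-u_k|\le\sqrt k)\le q(k)$.

(e) The lower bound is Jensen's inequality. For the upper bound, write $K(x-u)=\int_0^k\mathbb I\{(x-u)^2\le v\}\,dv$. The difference is then at most
$$k\,E\sup_I\Big|\sum_t\big[\mathbb I\{\varepsilon_t+\mu_t\in I\}-P(\varepsilon_t+\mu_t\in I)\big]\Big|,$$
where $I$ runs over intervals. After symmetrising and sorting, this expectation is at most four times the expected maximum modulus of a simple random walk of length $T$. The latter is at most $2\sqrt T$ by Doob's inequality. □

The next lemma makes (a) uniform in the cell size.

**Lemma A.2.** *Suppose Assumption 2. Given $k_0,\eta,\tau>0$, there is $\kappa>0$ with the following property. If $k\ge k_0$ and every closed interval of length $2\eta$ misses at least $\tau T$ coordinates of $\mu\in\mathbb R^T$, then $m_T(k)-m_T(k,\mu)\ge\kappa T$.*

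*Proof.* Translate $\mu$ to have median zero, and clip its coordinates to $[-\eta,\eta]$ to obtain $\nu$. By Lemma A.1(a), it suffices to bound $m_T(k)-m_T(k,\nu)$.

At least $\tau T/2$ coordinates of $\nu$ equal $\eta$ and at least $T/2$ are non-positive, or the same holds for $-\nu$. Thus $V(\nu)\ge\tau\eta^2T/4$ by (2). Also, at least $\tau T/2$ coordinates lie at distance $\eta/2$ or more from any given point.

*1. Large $k$.* The errors have finite fourth moments, and $EV(\varepsilon+\nu)=EV(\varepsilon)+V(\nu)$. By Lemma A.1(c),
$$m_T(k)-m_T(k,\nu)\ge V(\nu)-24k^{-1}T\,E(|\varepsilon_1|+\eta)^4.$$
This exceeds $\tau\eta^2T/8$ for all $k\ge\bar k$, where $\bar k>k_0$ does not depend on $T$ or $\nu$.

*2. Bounded $k$ and large $T$.* By Lemma A.1(d) and compactness, there is $c>0$ such that $m_\infty(k)-\ell_k(u)\ge c$ for $k\in[k_0,\bar k]$ and $|u-u_k|\ge\eta/2$. By Lemma A.1(e),
$$m_T(k)-m_T(k,\nu)\ge c\tau T/2-8\bar k\sqrt T.$$
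This exceeds $c\tau T/4$ for $T$ above some $T_0$.

*3. Bounded $k$ and $T\le T_0$.* The difference is continuous on the compact set where $k\in[k_0,\bar k]$, $\nu\in[-\eta,\eta]^T$ and the range of $\nu$ is at least $\eta$. It is positive there by Lemma A.1(a). □

Let $M_k^\circ$ and $S_h^\circ$ be computed from the good observations only. Let $G_0$ be the number of cells with no good observation. By the Efron–Stein inequality,
$$\operatorname{Var}M_k^\circ(\varepsilon-Wd)\le nk^2.\tag{7}$$

**Lemma A.3.** *Under the assumptions of Theorem 2, for fixed $k,D>0$,*
$$M_k(\varepsilon-Wd)\le M_k^\circ(\varepsilon-Wd)+kG_0+o_p(n)\quad\text{uniformly in }|d|\le D.$$

*Proof.* Fix $R>0$. Delete all observations with $|w_i|>R$, good observations with $|\varepsilon_i|>R$, and outliers with $|\varepsilon_i|\le R+2RD+2\sqrt k$. This reduces $M_k$ by at most $kn\{c_R+o_p(1)\}$, where $c_R\to0$ as $R\to\infty$.

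The remaining good and outlying residuals are more than $2\sqrt k$ apart. Therefore, in each cell, a sum $\sum_iK(r_i-u)$ has non-zero terms from only one of the two groups. If that group is good, the sum is at most the cell's contribution to $M_k^\circ$. Otherwise it is at most
$$k+k\{N_g(2RD+2\sqrt k)-1\}_+.$$
A cell with a good observation contributes at least $k$ to $M_k^\circ$. Sum over cells, apply Assumption 3, and let $R\to\infty$. □

**Lemma A.4.** *Under the assumptions of Theorem 2, choose $k_0>0$ with $\xi+q(k_0)<\underline\lambda+\lambda_\circ-1$. Let $\Gamma>0$. For every subsequence, there are a further subsequence and a finite set $\mathcal K\subset[k_0,\infty)$ such that, w.h.p.,*
$$S_{h'}^\circ(\varepsilon)\le\max_{k\in\mathcal K}\{kh'-M_k^\circ(\varepsilon)\}+\Gamma n\qquad\text{for all }\ \underline h+h_\circ-n\le h'\le h_\circ.$$

*Proof.* Let $n_T$ count the good observations in cells that have exactly $T$ good members. Pass to a subsequence on which $n_T/n\to\pi_T$ for each $T$, and put $\pi_\infty=\lambda_\circ-\sum_T\pi_T$. Lemma A.1(e) gives $m_T/T\to m_\infty$. Together with (7), this yields
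$$n^{-1}M_k^\circ(\varepsilon)\to_p\Lambda(k)=\sum_T\pi_Tm_T(k)/T+\pi_\infty m_\infty(k).$$

The functions $m_T/T$ and $m_\infty$ have derivatives in $[0,1]$. Hence $\Lambda$ is convex and differentiable, and so $\Lambda'$ is continuous. Let $\zeta_k$ now be a maximising set for $M_k^\circ(\varepsilon)$. Its size is a subgradient in $k$, so $|\zeta_k|/n\to_p\Lambda'(k)$.

By (3), at most $\xi n$ cells contain a good observation. Lemma A.1(b,d) then gives $\Lambda'(k_0)\le\xi+q(k_0)$. Thus $|\zeta_{k_0}|<\underline h+h_\circ-n$ w.h.p.

Choose $k_J>k_0$ with $24E\varepsilon_1^4/k_J<\Gamma$. Then choose $\mathcal K=\{k_0<\dots<k_J\}$ such that $k_J\{\Lambda'(k_j)-\Lambda'(k_{j-1})\}<\Gamma$ for each $j$. The following bounds hold w.h.p. for all $h'$. If $|\zeta_{k_{j-1}}|<h'\le|\zeta_{k_j}|$, then (1) gives
$$S_{h'}^\circ\le k_j|\zeta_{k_j}|-M_{k_j}^\circ\le k_jh'-M_{k_j}^\circ+\Gamma n.$$
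If $h'>|\zeta_{k_J}|$, then Lemma A.1(c) gives
$$S_{h'}^\circ\le V_{\zeta_\circ}\le V_{\zeta_{k_J}}+\Gamma n\le k_Jh'-M_{k_J}^\circ+\Gamma n.\qquad\square$$

*Proof of Theorem 2. 1. Boundedness.* We check that boundedness, as in Hao and Nielsen (2026, Theorem 2), persists when $p$ grows. This part applies to any number of controls.

Let $(b,\hat\alpha,\zeta)$ be an LTS solution with $\underline h\le h\le h_\circ$. Its residual sum of squares is at most $\sum_{\zeta_\circ}\varepsilon_i^2$, so
$$\sum_{i\in\zeta\cap\zeta_\circ}\{w_i'(b-\beta)+z_i'(\hat\alpha-\alpha)\}^2\le4\sum_{i\in\zeta_\circ}\varepsilon_i^2.$$
By (3), the left side is at least $(\underline h+h_\circ-n-\xi n)a^2|b-\beta|^2$. Hence there is a constant $D$ such that, w.h.p., $|b-\beta|\le D$ for all these solutions.

*2. A gap for the good observations.* Fix $\eta>0$ and $0<2\tau<\lambda_\circ-\xi$, and let $|d|\ge\eta$. In each cell, choose a closed interval of length $2a\eta$ that covers as many of the good values $w_i'd$ as possible. By (3), these intervals miss at least $2\tau n$ good values in total, for large $n$. Hence the cells in which at least a share $\tau$ of the good values is missed contain at least $\tau n$ good observations.

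Apply Lemma A.2 to these cells, with $k_0$ from Lemma A.4, and apply Lemma A.1(a) to the others. We obtain $\Gamma>0$ such that
$$EM_k^\circ(\varepsilon-Wd)\le EM_k^\circ(\varepsilon)-2\Gamma n\qquad\text{for all }k\ge k_0,\ |d|\ge\eta.$$
Use (7) on a finite net of values $d$, and (6) between them. For each fixed $k\ge k_0$, this gives
$$\sup_{\eta\le|d|\le D}M_k^\circ(\varepsilon-Wd)\le M_k^\circ(\varepsilon)-2\Gamma n+o_p(n).\tag{8}$$

*3. Conclusion.* It suffices to argue along the subsequences in Lemma A.4. For $\underline h\le h\le h_\circ$, put $h'=h-G_0$, which lies in the range of that lemma. One observation from each of the $G_0$ cells can be retained at no cost, so $S_h(\varepsilon)\le S_{h'}^\circ(\varepsilon)$. By (1), Lemma A.3, (8) and Lemma A.4,
$$S_h(\varepsilon-Wd)\ge\max_{k\in\mathcal K}\{kh'-M_k^\circ(\varepsilon)\}+2\Gamma n-o_p(n)\ge S_h(\varepsilon)+\Gamma n-o_p(n),$$
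uniformly in $h$ and $\eta\le|d|\le D$. Thus, w.h.p., no such $d$ is a minimiser. □

### A.3 Proof of Theorem 3

*1. The threshold.* For $0<k_1<k_2$, let $\mathcal E(k_1,k_2)$ be the event that, in a given cell, $(\varepsilon_1-\varepsilon_2)^2/2\in(k_1,k_2)$ while all other squared distances exceed $2T(k_2+1)$. This event has positive probability. On it, $|\zeta_{k_1}|=1$ and $|\zeta_{k_2}|=2$.

Since $|\zeta_k|$ is non-decreasing in $k$, the continuous function $m_T'$ increases strictly. Its limits are $1$ and $T$ by Lemma A.1(b,c). Thus $k_\lambda$ exists, and it uniquely maximises $k\lambda T-m_T(k)$. The maximum is $EV_{\zeta_{k_\lambda}}=(T-1)A$.

Both $A$ and $B$ are positive. Indeed, $\sum_te_t^2$ and $\sum_te_t\psi(\varepsilon_t)$ vanish when $|\zeta_{k_\lambda}|=1$ and are otherwise almost surely positive, as $\psi$ increases strictly. For normal errors, $B=A/\sigma^2$ because $\sum_te_t\varepsilon_t=\sum_te_t^2$.

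*2. The duality gap is $o_p(1)$.* Let
$$L(d)=\max_{k\ge0}\{kh-M_k(\varepsilon-Wd)\},$$
with maximiser $\hat k(d)$. Consider $|d|\le\delta_G$, for any sequence $\delta_G\to0$. By (6) and the law of large numbers, the maximand divided by $G$ tends to $k\lambda T-m_T(k)$ for each $k$, uniformly in $d$. Concavity gives $\hat k(d)\to_pk_\lambda$ uniformly, and $L(0)/G\to_p(T-1)A$. We claim that, uniformly in $d$,
$$0\le S_h(\varepsilon-Wd)-L(d)=o_p(1).\tag{9}$$

The lower bound is (1). At $k=\hat k(d)>0$, the number $h$ lies between the smallest and largest sizes of a maximising set. Switching between these two sets one cell at a time gives a maximising set with size in $(h-T,h]$.

Fix $\eta>0$ and take the first $T$ cells in which $\mathcal E(k_\lambda+\eta,k_\lambda+2\eta)$ occurs. W.h.p., for all $|d|\le\delta_G$, these cells retain singletons, and retaining the pair $\{1,2\}$ instead lowers $k|\zeta|-V_\zeta$ by at most $3\eta$. Fewer than $T$ such changes give a set of size $h$ with $V_\zeta\le L(d)+3T\eta$. This proves (9).

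*3. Consistency.* Consider the functions $M_k(\varepsilon_g-W_gd)$ and the coordinates of $W_g'e_k(\varepsilon_g-W_gd)$, indexed by $d$ and bounded $k$. Their subgraphs are fixed Boolean combinations of polynomial inequalities of bounded degree, so they form VC classes. The envelopes are square integrable, since $M_k\le kT$ and $|e_k|\le\sqrt{kT}$. The classes are therefore Glivenko–Cantelli and Donsker (van der Vaart and Wellner, 1996, Sections 2.4–2.6).

The function $\bar m(d)=Em_T(k_\lambda,-W_gd)$ is continuous. By Lemma A.1(a), it is non-increasing along rays from zero. It is below $\bar m(0)$ for $d\ne0$, because $\Sigma$ is positive definite. By (1), for each $\eta>0$,
$$\inf_{|d|\ge\eta}G^{-1}S_h(\varepsilon-Wd)\ge k_\lambda\lambda T-\max_{|d|=\eta}\bar m(d)-o_p(1).$$
The constant on the right exceeds $(T-1)A$, which by part 2 is the limit of $S_h(\varepsilon)/G$. Thus $\hat d=\hat\beta-\beta=o_p(1)$.

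*4. Expansion of the score.* Let $f_T$ be the joint error density of a cell. Its gradient is integrable, since $\int|f'|=2\max f$. Hence translation of $f_T$ is differentiable in $L^1$. With $\psi$ applied coordinatewise,
$$Ee_k(\varepsilon_g-v)=\int e_k(x)f_T(x+v)\,dx=Ee_k(\varepsilon_g)-E\{e_k(\varepsilon_g)\psi(\varepsilon_g)'\}v+o(|v|).$$
The remainder is uniform in bounded $k$ and is at most a constant times $|v|$.

The map $e_k$ is permutation equivariant almost everywhere, and its entries sum to zero. It follows that $Ee_k(\varepsilon_g)=0$ for every $k$. It also follows that $E(ee')=AC$ and $E\{e\psi(\varepsilon_g)'\}=BC$.

By the proof of Lemma A.1(b), $e_k(\varepsilon_g-W_gd)$ is almost surely continuous at $(d,k)=(0,k_\lambda)$. Put $Z=\sum_gW_g'e_{k_\lambda}(\varepsilon_g)$. Dominated convergence and stochastic equicontinuity give
$$\sum_gW_g'e_k(\varepsilon_g-W_gd)=Z-GB\Sigma d+o_p(\sqrt G+G|d|),\tag{10}$$
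uniformly on shrinking neighbourhoods of $(0,k_\lambda)$.

*5. Conclusion.* In a cell, $t\mapsto M_k(x-tv)$ is a maximum of finitely many quadratics. Its derivative is $2v'e_k(x-tv)$, except at finitely many points. Integrating (10) gives, on the same neighbourhoods,
$$M_k(\varepsilon)-M_k(\varepsilon-Wd)=-2d'Z+GB\,d'\Sigma d+o_p(1+G|d|^2).$$
The difference $L(d)-L(0)$ lies between the values of the left side at $k=\hat k(0)$ and $k=\hat k(d)$. By (9), the same expansion therefore holds for $S_h(\varepsilon-Wd)-S_h(\varepsilon)$.

Comparing $\hat d$ with zero gives $\hat d=O_p(G^{-1/2})$. Comparing it with the minimiser of the quadratic then gives $\sqrt G\hat d=(B\Sigma)^{-1}Z/\sqrt G+o_p(1)$. Finally, $Z/\sqrt G\to_dN(0,A\Sigma)$, and $S_h(\varepsilon-W\hat d)=S_h(\varepsilon)+O_p(1)$ yields $\hat A\to_pA$. □

### A.4 Proof of Theorem 4

A design with two controls is a bipartite multigraph, with categories as vertices and observations as edges. The criterion $M_k$ is additive over connected components.

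**Lemma A.5.** *Let the errors be independent standard normal. For every sufficiently small $k$, and for every sufficiently large $k$, there are a finite bipartite multigraph with all degrees at least two and a vector $\mu$ such that $EM_k(\varepsilon+\mu)>EM_k(\varepsilon)$.*

*Proof. 1. The graph.* Take an oriented cycle with an even number $J$ of edges. Parallel to each edge, add a path of odd length $L$ with the same orientation. Call this graph a *flower*. It is bipartite and has $N=J(L+1)$ edges.

Change the signs of the coefficients of the second control, and of the observations on edges that point into its categories. The fitted values become differences of vertex values, head minus tail. The error distribution is unchanged.

Let $x_j$ be the error on cycle edge $j$, and let $\sqrt LU_j$ be the sum of the errors on path $j$. Put $U_0=J^{-1/2}\sum_jx_j$. Then $U_0,\dots,U_J$ are independent standard normal. Let $\mu$ equal $t\sqrt L$ on cycle edge 1 and on one edge of path 1, and zero elsewhere.

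Write $\rho(u)=\min(u^2,k)=k-K(u)$. For any $m\ge1$,
$$\min\Big\{\sum_{l=1}^m\rho(u_l):\sum_lu_l=u\Big\}=\rho(u/\sqrt m).\tag{11}$$
Use this to minimise over the interior vertices of the paths. The loss $Q_t=kN-M_k(\varepsilon+\mu)$ becomes
$$Q_t=\min\Big\{\sum_{j=1}^J\big[\rho(x_j-d_j)+\rho(U_j-d_j/\sqrt L)\big]:\sum_jd_j=-t\sqrt L\Big\}.$$

*2. Long paths.* Define
$$X_t=\min_{\emptyset\ne I\subseteq\{1,\dots,J\}}\Big\{\sum_{j\in I}K(U_j)+\rho\Big(\frac{t+\sum_{j\in I}U_j}{\sqrt{|I|}}\Big)\Big\}.$$
The law of $(x_j,U_j)_j$ does not depend on $L$, so we hold these variables fixed as $L\to\infty$. For an upper bound, set $d_j=x_j$ outside $I$. On $I$, bound $\rho(x_j-d_j)$ by $k$ and use (11). This gives
$$\limsup_LQ_t\le\sum_{j\ge1}\rho(U_j)+X_t.$$

For a lower bound at $t=0$, take a minimiser $d$ and let $I=\{j:|x_j-d_j|\ge\sqrt k\}$. The $d_j$ outside $I$ are bounded in $L$. If $I$ is empty, then $\sum_j\rho(x_j-d_j)\ge U_0^2$. Otherwise, apply (11) on $I$. This gives
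$$\liminf_LQ_0\ge\sum_{j\ge1}\rho(U_j)+\min(U_0^2,X_0).$$
Since $0\le Q_t\le2Jk$, by Fatou's lemma it suffices to find $J$ and $t$ such that
$$EX_t<E\min(U_0^2,X_0).\tag{12}$$

*3. Small $k$.* Take $J=2$ and $t=1/2$. Let $\phi$ be the standard normal density and put $c_k=\phi(0)\int K$, which is proportional to $k^{3/2}$. We have
$$k-\min(U_0^2,X_0)\le K(U_0)+K\{(U_1+U_2)/\sqrt2\},$$
and the right side has mean at most $2c_k$. On the other hand,
$$k-X_t=\max\Big\{K(t+U_1)-K(U_1),\ K(t+U_2)-K(U_2),\ K\Big(\frac{t+U_1+U_2}{\sqrt2}\Big)-K(U_1)-K(U_2)\Big\}.$$
Five distinct $K$-terms appear. For small $k$, any two are supported on disjoint or non-parallel strips of width $O(\sqrt k)$. Thus, outside an event of probability $O(k)$, at most one is non-zero. In that case, the maximum is the sum of the three terms involving $t$. All terms are bounded by $k$, so
$$E(k-X_t)=\{2e^{-1/8}+e^{-1/16}+o(1)\}c_k\qquad(k\to0).$$
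The constant exceeds $2$, which proves (12).

*4. Large $k$.* Take $t=\sqrt k\to\infty$. Choose $J$ even with $J\bar\Phi(t)\to\theta>0$, where $\bar\Phi$ is the normal tail probability. Let $Y_+$ and $Y_-$ be the minima of $K(U_j)$, $j\ge1$, over the non-negative and the negative $U_j$, respectively. An empty minimum is set to $k$. For $u,v\ge0$ and large $k$,
$$P(Y_+>u,Y_->v)=\{1-\bar\Phi(\sqrt{k-u})-\bar\Phi(\sqrt{k-v})\}^J\to\exp(-\theta e^{u/2}-\theta e^{v/2}),$$
and likewise for the marginals. Thus $(Y_+,Y_-)$ converges in law to a pair $(Y,\tilde Y)$ of independent non-negative variables, each with $P(Y>u)=\exp(-\theta e^{u/2})$. The bound $\bar\Phi(\sqrt{k-u})\ge e^{u/2}\bar\Phi(t)$ and dominated convergence give $EY_-\to EY$.

Choosing $I$ to be the index of the smallest $U_j$ shows that $X_t\le Y_-+(t+\min_jU_j)^2$. The maximum of $J$ standard normals, less $\sqrt{2\log J}$, tends to zero in $L^2$. Also, $t-\sqrt{2\log J}\to0$. Hence $\limsup EX_t\le EY$.

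Next consider a set $I$ in the definition of $X_0$. If the $U_j$ in $I$ have both signs, its value is at least $Y_++Y_-$. Otherwise, taking $j\in I$ with the smallest $|U_j|$, its value is at least $K(U_j)+\rho(U_j)=k$. Therefore
$$\liminf E\min(U_0^2,X_0)\ge E\min(U_0^2,Y+\tilde Y)\ge2(1-e^{-\theta})E\min(U_0^2,Y).$$
Finally,
$$\frac{E\min(U_0^2,Y)}{EY}=\frac{\int_0^\infty P(U_0^2>u)\exp(-\theta e^{u/2})\,du}{\int_0^\infty\exp(-\theta e^{u/2})\,du}\to1\qquad(\theta\to\infty).$$
Fixing a large $\theta$ gives (12) for all large $k$. □

*Proof of Theorem 4. 1. Components.* By Lemma A.1(b), we can choose $T>1/\lambda$ and then a small $k$, covered by Lemma A.5, with $m_T'(k)/T<\lambda$. Choose an even $l$ with $1-1/l>\lambda$. We use three types of component. Let $\lambda_j$ be the expected share of edges in the maximising set for type $j$.

1. Two vertices joined by $T$ edges, evaluated at $\varepsilon$. Here $\lambda_1=m_T'(k)/T\in(1/T,\lambda)$.
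2. A cycle of length $l$, evaluated at $\varepsilon$. Here $\lambda_2=1-P(\chi_1^2>k)/l>1-1/l$.
3. The flower from Lemma A.5, evaluated at $\varepsilon+\mu$. Put $\Gamma=\{EM_k(\varepsilon+\mu)-EM_k(\varepsilon)\}/N>0$.

For small $\pi_3>0$, there are $\pi_1,\pi_2>0$ with $\pi_1+\pi_2+\pi_3=1$ such that
$$\sum_j\pi_j\lambda_j=\lambda+\frac{\pi_3\Gamma}{2k},\qquad\frac{\pi_1}T+\pi_2\Big(1-\frac1l\Big)+\pi_3<\lambda.\tag{13}$$
This holds at $\pi_3=0$ by the bounds on $\lambda_1$ and $\lambda_2$, and extends by continuity. Form the designs from disjoint copies of the three types, with limiting shares $\pi_1,\pi_2,\pi_3$ of the observations.

*2. The regressor.* Let $w^0$ equal $\mu$ on each flower and zero elsewhere. Let $w^1$ equal $(1/T,2/T,\dots,1)$ on type 1, the indicator of one edge on type 2, and zero on flowers. Put $w=w^0+\omega w^1$, where $\omega\in(0,1)$ is chosen below.

Take $a<\omega/\max(2T,l)$. A strip in (3) contains at most one edge of each type 1 component. It contains at most $l-1$ edges of each cycle of type 2, since the alternating sum of $w_i-z_i'\gamma$ around that cycle is $\pm\omega$. By (13), Assumption 1 holds.

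Least squares is unbiased with variance $1/V_{\{1,\dots,n\}}(w)\le1/\{a^2(1-\xi)n\}$, which proves (i). The upper bound in (ii) follows from part 1 of the proof of Theorem 2.

*3. Inconsistency.* By the law of large numbers, $M_k(\varepsilon)/n\to_pm^*$ for some $m^*$, and $M_k(\varepsilon+w^0)/n\to_pm^*+\pi_3\Gamma$. By (13), the union of the maximising sets at $\varepsilon+w^0$ has more than $h$ elements w.h.p. With $s_0=k\lambda-m^*$, the bounds in (1) give
$$n^{-1}S_h(\varepsilon)\ge s_0+o_p(1),\qquad n^{-1}S_h(\varepsilon+w^0)\le s_0-\pi_3\Gamma/2+o_p(1).$$
The function $\sqrt{S_h}$ is 1-Lipschitz, being a minimum of norms of orthogonal projections. For sufficiently small $\omega$ and $c$, it follows that, w.h.p.,
$$S_h(\varepsilon+w)<\inf_{|d|\le c}S_h(\varepsilon-wd).$$
So the slope $\beta-1$ fits better than every slope within $c$ of $\beta$. This proves (ii).

*4. Few categories.* Choose $k^*$ such that Lemma A.5 applies to all $k\ge k^*$, and put $\lambda^*=m_\infty'(k^*)<1$. Let $\lambda>\lambda^*$ and fix $l$ as before. The convex functions $m_T/T$ converge to the differentiable function $m_\infty$, so $m_T'(k^*)/T<\lambda$ for large $T$.

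In part 1, we may therefore take $T$ large and then choose $k\ge k^*$ so that $\lambda_1$ is below, and arbitrarily close to, $\lambda$. Then $\pi_2$ and $\pi_3$ can be made arbitrarily small. The claim follows from $p/n\le2/T+\pi_2+\pi_3+o(1)$. □
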